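# A Short Proof of Learnable and Instance-Robust Predictions for Online Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lavastida, Moseley, Ravi and Xu proved that one predicted weight per node suffices to allocate flow online almost optimally in a directed acyclic graph. They also proved that these weights are learnable and robust to changes in the instance. We give a short, self-contained proof of their theorem. We fit the weights to the node throughputs of one maximum flow, on the whole graph at once, and analyze the fitting with a single potential function. The proof also gives stronger bounds. The running time is polynomial for graphs of any depth, the number of samples is nearly linear in the number of offline nodes, and learning needs only large capacities rather than large optimal loads.

## 1 Introduction

An online algorithm can often beat worst-case bounds if it is given a prediction about its input. Such a guarantee is most useful when the prediction can be obtained from past data and stays valuable when the future differs somewhat from the past.

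**Learnable and Instance-Robust Predictions:** Lavastida, Moseley, Ravi and Xu [10] turned these two requirements into a model. A prediction is *learnable* if a few sample instances determine a good one. It is *instance robust* if its performance degrades gradually as the input moves away from the instance it was computed for.

**Online Flow Allocation Problem:** Their main theorem concerns the following problem. A directed acyclic graph (DAG) with node capacities and a sink $t$ is known in advance. Impressions arrive one at a time, each with arcs into the graph. On arrival, an impression must irrevocably send at most one unit of fractional flow to $t$. The objective is the total flow delivered within the capacities. Online fractional matching is the case of a single offline layer.

### 1.1 Overview of Results

We reprove the main theorem of [10], which is Theorem 1 there and is made precise by Theorems 3, 4, 5 and 9 there. The separate results of [10] on load balancing and parameter robustness are not treated here.

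**Theorem 1 (Flow Allocation, Informal).** *There is an online algorithm, guided by one weight per offline node, with the following properties.*

1. *(Learnability) Suppose impressions are independent and capacities are $\Omega(1/\epsilon^2)$. Then weights achieving a $1-\epsilon$ fraction of the expected optimum can be learned from a number of samples polynomial in $1/\epsilon$ and the size of the offline graph. (Theorem 3)*
2. *(Instance Robustness) Every instance has near-optimal weights. Using them on another instance costs an additive amount of at most the $\ell_1$ distance between the instances. (Theorems 2 and 4)*
3. *(Worst-Case Robustness) For any weights, the algorithm is $\frac1{d+1}$-competitive, where $d$ is the depth of the graph. (Theorem 4)*

### 1.2 Related Work

**Proportional Weights:** Agrawal, Mirrokni and Zadimoghaddam [1] showed that proportional allocation is near optimal for bipartite matching. Lattanzi et al. [9] and Li and Xian [11] use such weights as predictions for load balancing. Cohen and Panigrahi [6] fit weights to optimal loads by a Sinkhorn-like iteration. Hathcock and Ravi [7] use matrix scaling to decide when bipartite proportional allocation can be exactly optimal. All of these works assign items directly to agents. For general DAGs, the only earlier proof of Theorem 1 that we know is the one in [10].

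**Matrix Scaling:** Finding node weights that reproduce prescribed node traffic in a directed graph is a known problem. See Kumar et al. [8] and Maystre and Grossglauser [12], and see Qu et al. [13] for its relation to matrix scaling. Our potential is the negative log-likelihood from that literature. Our analysis of it follows the analyses of Sinkhorn's algorithm by Altschuler, Weed and Rigollet [2] and by Chakrabarty and Khanna [4]. We claim no novelty for this fitting step. Our point is that it replaces the whole layered construction of [10].

**Other Borrowed Ideas:** From [10] we keep the decrease-only weight update, learning from the averaged instance with a union bound over a grid of weights, and the online algorithm that reroutes around blocked nodes to stay maximal. Starting from a maximum flow is also suggested there, for layered graphs. Lemma 9 is a correlation gap bound; see Yan [14] for the case of a single capacity. Its proof uses the leave-one-out step of the Stein–Chen method [5].

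## 2 Flow Allocation with Predicted Weights

**Instances:** The offline DAG has node set $V$, with $n=|V|\ge2$. The set $V$ includes the sink $t$, and every node can reach $t$. Each node $v\neq t$ has a finite capacity $C_v\ge0$, and $C_t=\infty$. The *depth* $d$ is the largest number of nodes other than $t$ on a directed path.

The *type* of an impression is its set of out-neighbors. Impressions with no neighbors are ignored. An *instance* is a nonnegative vector $I$, where $I_i$ is the number of impressions of type $i$. We allow fractional entries in offline arguments.

We regard each type as an extra source with arcs to its members. A *vertex* is a type or a node, and $N_u$ is the set of out-neighbors of vertex $u$. All inductions over vertices follow a topological order. We write $z^+=\max\{z,0\}$, coordinatewise for vectors.

**Flows:** A flow $f$ is a nonnegative combination of paths from types to $t$. Let $f_{uv}$ be the amount on arc $uv$ and $f_u$ the amount through vertex $u$. The flow is feasible for $I$ if $f_i\le I_i$ for all types and $f_v\le C_v$ for all nodes. The largest feasible value $f_t$ is $\mathrm{OPT}(I)$. Each path has at most $d+1$ arcs, so

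$$\sum_{u\ne t}f_u=\sum_{uv}f_{uv}=\sum_{v\in V}f_v\le(d+1)f_t, \tag{1}$$

where the first sum includes the types.

**Proportional Routing:** Weights $\alpha\in\mathbb R_{>0}^V$ define the proportions

$$x_{uv}=\frac{\alpha_v}{\sum_{w\in N_u}\alpha_w}\quad\text{for }v\in N_u,\qquad x_{uv}=0\quad\text{otherwise}. \tag{2}$$

Every vertex splits its flow in these proportions, and every node discards what exceeds its capacity. The resulting throughputs and value are

$$Y_i(I)=I_i,\qquad Y_v(I)=\min\Big\{C_v,\ \sum_u x_{uv}Y_u(I)\Big\},\qquad R(\alpha,I)=Y_t(I). \tag{3}$$

The part that is never discarded is a feasible flow, so $R(\alpha,I)\le\mathrm{OPT}(I)$.

**Distributions:** Under a *product distribution* $\mathcal D$, an instance consists of a fixed number of impressions with independent, not necessarily identically distributed, types. The *expected instance* is $\mu=\mathbb E[I]$.

### 2.1 Putting the Proof in Context

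**Relationship to the Original Proof:** The proof in [10] turns the DAG into a layered graph by copying nodes. It then runs a weight update with a different step size in each layer and with forced decreases between layers. Four invariants and an averaging argument over gaps between weight levels produce a cut that certifies near optimality. Learnability is proved by a case analysis for one offline layer, followed by an induction on the number of layers.

None of these steps is needed here. We use only a Chernoff bound and, for the running time, a standard maximum flow algorithm. Table 1 compares the bounds.

| | Lavastida et al. [10] | This paper |
|---|---|---|
| Time to find weights | $O(d^2\bar n^{d+2}\epsilon^{-2}\log\frac{\bar n}{\epsilon})$ | $O(\bar n^3+d^2\bar n^2\epsilon^{-2}\log n)$ |
| Assumption for learning in DAGs | optimal loads $\Omega(\epsilon^{-2}\log\frac1\epsilon)$ | capacities at least $64\epsilon^{-2}$ |
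| Samples | $O(n^2\epsilon^{-2}\log\frac{n\log n}{\delta})$ | $O(n\log\frac n\epsilon+\log\frac1\delta)$ |
| Loss at $\ell_1$ distance $\gamma$ | $2\gamma$ | $\gamma$ |
| Worst-case ratio | $1/(d+1)$ | $1/(d+1)$ |

*Table 1: Relationship to prior work, in our notation. Here $\bar n$ counts the nodes and the types that occur. Large loads imply large capacities, so our assumption is the weaker one.*

On layered graphs, (2) is the routing rule of [10]. On general DAGs, [10] raises the weights to depth-dependent powers. These powers turn out to be unnecessary, but Appendix D shows that our proof covers that rule too.

**Paper Organization:** Sections 3, 4 and 5 state the results on existence, learnability and robustness and explain the ideas. The complete proofs are in Appendices A, B and C.

## 3 Flows: Existence of Weights

For $\epsilon\in(0,1)$, define

$$\eta=\frac{\epsilon}{2(d+1)},\qquad T=\Big\lfloor\frac{\ln n}{\eta^2}\Big\rfloor,\qquad \mathcal W_\epsilon=\{1,e^{-\eta},\dots,e^{-T\eta}\}^V .$$

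The grid $\mathcal W_\epsilon$ does not depend on the instance.

**Theorem 2.** *For every instance $I$ there is $\alpha\in\mathcal W_\epsilon$ with $R(\alpha,I)\ge(1-\epsilon)\mathrm{OPT}(I)$. It can be found by one maximum flow computation and at most $T$ iterations, each taking time linear in the number of arcs.*

This includes the offline formulation of [10] with a source $s$ of unlimited supply: give each out-neighbor $v$ of $s$ exactly $C_v$ impressions of type $\{v\}$.

**Technical Overview:** The recursion (3) is hard to optimize directly, because changing one weight affects everything downstream. We remove this dependence by fixing a maximum flow $f$ and pretending that every vertex $u$ sends exactly $f_u$, whatever it receives. We then ask that every node $v$ receive about $f_v$.

This is a bipartite problem between senders and receivers, in which it does not matter whether arcs skip layers. We solve it by repeatedly lowering the weights of the nodes that receive too much. The true process (3) loses at most the total imbalance that remains.

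## 4 Flows: Learnability of Predictions

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$, let $\mathcal D$ be a product distribution, and suppose every capacity is at least $64/\epsilon^2$. From $O(n\log\frac n\epsilon+\log\frac1\delta)$ independent sample instances, one can compute in polynomial time weights $\hat\alpha$ such that, with probability at least $1-\delta$,*

$$\mathbb E_{I\sim\mathcal D}[R(\hat\alpha,I)]\ \ge\ (1-\epsilon)\,\mathbb E_{I\sim\mathcal D}[\mathrm{OPT}(I)]\ \ge\ (1-\epsilon)\sup_\alpha\mathbb E_{I\sim\mathcal D}[R(\alpha,I)].$$

**Technical Overview:** We apply Theorem 2 to the average of the samples. For fixed weights, $R(\alpha,\cdot)$ is a minimum of $2^{n-1}$ affine functions. A union bound over these functions and over the grid shows that the learned weights are good for $\mu$.

It remains to pass from $\mu$ to a random instance. Bounding each node's overflow by a fraction of its load would lose a factor of $d$. We instead bound the overflow by a small multiple of its sensitivity to deleting impressions. That inequality is linear, so it passes through the graph without accumulating any error.

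## 5 Flows: Robustness

**Theorem 4.** *There is a deterministic online algorithm which, for any weights $\alpha$ and any input $I$ in any arrival order, delivers at least*

$$\max\Big\{R(\alpha,I),\ \frac{\mathrm{OPT}(I)}{d+1}\Big\}.$$

*Moreover, if $R(\alpha,J)\ge(1-\epsilon)\mathrm{OPT}(J)$ for some instance $J$ and some $\epsilon\in(0,1)$, then*

$$R(\alpha,I)\ge(1-\epsilon)\mathrm{OPT}(I)-\|I-J\|_1 .$$

**Technical Overview:** The algorithm routes proportionally among the neighbors that can still reach the sink. Those neighbors receive at least their usual share, which gives the bound $R(\alpha,I)$. The final flow is maximal, which gives the ratio $1/(d+1)$. The last statement holds because adding an impression raises each of $R$ and $\mathrm{OPT}$ by an amount between $0$ and $1$.

## A Existence of Weights in General DAGs

We begin with a description of $R$ that is used in all three proofs.

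**Lemma 5.** *For fixed $\alpha$, the function $R(\alpha,\cdot)$ is the minimum of $2^{n-1}$ affine functions $\ell(I)=c+\sum_ig_iI_i$ with $c\ge0$ and $0\le g_i\le1$. Consequently, for all instances $I$ and $J$,*

$$R(\alpha,I)\ge R(\alpha,J)-\|(J-I)^+\|_1. \tag{4}$$

**Proof.** For $U\subseteq V\setminus\{t\}$, define $Y^U$ by (3), but replace the minimum by its first argument at nodes in $U$ and by its second argument elsewhere. By induction $Y^U\ge Y$, with equality when $U=\{v:Y_v=C_v\}$. Hence $R=\min_UY^U_t$.

Each $Y^U_t$ is affine in $I$ with a nonnegative constant term. The coefficient of $I_i$ is the probability that the random walk from $i$ with transition probabilities $x_{uv}$ reaches $t$ without entering $U$.

For (4), choose the function $\ell$ attaining the minimum at $I$. Then $R(\alpha,J)\le\ell(J)\le\ell(I)+\|(J-I)^+\|_1$. ∎

Fix a maximum flow $f$ for $I$, and let $F=\sum_{uv}f_{uv}$. If every vertex $u$ sends exactly $f_u$, then node $v$ receives

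$$A_v=\sum_ux_{uv}f_u .$$

By (1), both $A_v$ and $f_v$ sum to $F$ over $v\in V$. We may therefore define

$$\mathrm{err}(\alpha)=\sum_{v\in V}(A_v-f_v)^+=\sum_{v\in V}(f_v-A_v)^+ .$$

**Lemma 6.** *For all weights $\alpha$, we have $R(\alpha,I)\ge\mathrm{OPT}(I)-\mathrm{err}(\alpha)$.*

**Proof.** Form $J$ from $I$ by adding $(f_v-A_v)^+$ impressions of type $\{v\}$ for each $v\in V$. We claim that $Y_u(J)\ge f_u$ for every vertex $u$. This is clear for types. If it holds for the in-neighbors of a node $v$, then $v$ receives at least $A_v+(f_v-A_v)^+\ge f_v$, where the second term comes from the added impressions. Since $C_v\ge f_v$, the claim holds for $v$.

Thus $R(\alpha,J)\ge f_t=\mathrm{OPT}(I)$, and (4) completes the proof. ∎

> **Algorithm 1 (Computing the weights).** Start with all weights equal to $1$. While $\mathrm{err}(\alpha)>2\eta F$, let $S=\{v\in V:A_v>f_v\}$ and multiply the weight of every node in $S$ by $e^{-\eta}$.

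**Lemma 7.** *Algorithm 1 stops after at most $T$ iterations.*

**Proof.** If $F=0$, it stops at once. Otherwise consider the potential

$$\Phi=\sum_{uv}f_{uv}\ln\frac1{x_{uv}}\ \ge0 .$$

Initially $x_{uv}\ge1/n$ on every arc, so $\Phi\le F\ln n$.

In one iteration, let $q_u=\sum_{v\in S}x_{uv}$. The numerator in (2) is multiplied by $e^{-\eta}$ if $v\in S$ and is unchanged otherwise. The denominator is multiplied by $1-(1-e^{-\eta})q_u$. Using $\ln(1-z)\le-z$ and $1-e^{-\eta}\ge\eta-\eta^2$, the change in $\Phi$ is

$$\begin{aligned}
\eta\sum_{v\in S}f_v+\sum_{u\neq t}f_u\ln\big(1-(1-e^{-\eta})q_u\big)
&\le\eta\sum_{v\in S}f_v-(\eta-\eta^2)\sum_{v\in S}A_v\\
&\le-\eta\,\mathrm{err}(\alpha)+\eta^2F\ <\ -\eta^2F .
\end{aligned} \tag{5}$$

So there are at most $\eta^{-2}\ln n$ iterations. ∎

**Proof of Theorem 2.** By Lemma 7, the output lies in $\mathcal W_\epsilon$. By the stopping rule and (1), it satisfies $\mathrm{err}(\alpha)\le2\eta F\le\epsilon\,\mathrm{OPT}(I)$. Now apply Lemma 6. An iteration only has to compute $x$ and $A$, and types with $I_i=0$ can be omitted. ∎

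## B Learnability of the Weights

Put $\xi=\epsilon/8$, so that every capacity is at least $\xi^{-2}$.

> **Algorithm 2 (Learning).** Draw $s=\lceil3\ln(2^n|\mathcal W_\xi|/\delta)\rceil$ instances, and let $\bar I$ be their average. Return the weights $\hat\alpha\in\mathcal W_\xi$ that Theorem 2 gives for $\bar I$ with accuracy $\xi$.

Since $d<n$, we have $\ln|\mathcal W_\xi|=O(n\log\frac n\epsilon)$. So $s$ is as claimed in Theorem 3.

We use the following standard Chernoff bound, which follows from Bernstein's inequality [3]. If $X$ is a sum of independent $[0,1]$-valued random variables, $M\ge\mathbb E[X]$ and $0<\xi\le1$, then

$$\Pr\big[\,|X-\mathbb E[X]|>\xi M\,\big]\le2e^{-\xi^2M/3}. \tag{6}$$

**Lemma 8.** *With probability at least $1-\delta$, we have $R(\hat\alpha,\mu)\ge(1-6\xi)\mathrm{OPT}(\mu)$.*

**Proof.** Write $P=\mathrm{OPT}(\mu)$. Suppose first that $P<\xi^{-2}$. A maximum flow for $\mu$ then fills no node, so it routes all of $\mu$. Hence $\|\mu\|_1=P$ is below every capacity. Nothing is discarded in (3), and $R(\alpha,\mu)=P$ for all $\alpha$.

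Now let $P\ge\xi^{-2}$. Consider one affine function $\ell=c+\sum_ig_iI_i$ from Lemma 5. The variable $s(\ell(\bar I)-c)$ is a sum of independent $[0,1]$-valued terms, one for each sampled impression. By (6) with $M=s(\ell(\mu)+P)$, the inequalities

$$(1-\xi)\ell(\mu)-\xi P\le\ell(\bar I)\le(1+\xi)\ell(\mu)+\xi P$$

fail with probability at most $2e^{-s/3}$. With probability at least $1-\delta$, they therefore hold for all $2^{n-1}|\mathcal W_\xi|$ functions arising from weights in the grid. Taking minima over $\ell$ and using $R(\alpha,\mu)\le P$ gives

$$|R(\alpha,\bar I)-R(\alpha,\mu)|\le2\xi P\qquad\text{for all }\alpha\in\mathcal W_\xi .$$

By Theorem 2, some $\alpha^*\in\mathcal W_\xi$ has $R(\alpha^*,\mu)\ge(1-\xi)P$. Hence $\mathrm{OPT}(\bar I)\ge R(\alpha^*,\bar I)\ge(1-3\xi)P$, and

$$R(\hat\alpha,\mu)\ge R(\hat\alpha,\bar I)-2\xi P\ge(1-\xi)(1-3\xi)P-2\xi P\ge(1-6\xi)P .\qquad∎$$

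**Lemma 9.** *For all weights $\alpha$, we have $\mathbb E[R(\alpha,I)]\ge(1-\xi)^2R(\alpha,\mu)$.*

**Proof.** We first thin the flow so that every node has spare capacity on average. Choose $\theta_v\in[0,1]$ with $Y_v(\mu)=\theta_v\sum_ux_{uv}Y_u(\mu)$, and put $p_{uv}=\theta_vx_{uv}$. Define functions of the instance by $L_i=Z_i=(1-\xi)I_i$ at types, and at nodes by

$$L_v=\sum_up_{uv}L_u,\qquad Q_v=\Big(\sum_up_{uv}Z_u-C_v\Big)^+,\qquad Z_v=\sum_up_{uv}Z_u-Q_v .$$

Thus $L$ ignores capacities, $Z_v=\min\{C_v,\sum_up_{uv}Z_u\}$ respects them, and $Q_v$ is the overflow. Induction gives the following facts.

* $Z_v\le Y_v$ and $Z_v+Q_v\le L_v$.
* $Z_v$ and $Q_v$ are nondecreasing in $I$.
* $\mathbb E[L_v]=(1-\xi)Y_v(\mu)$.

By linearity $L_v=\sum_jL_{vj}$, where $L_{vj}$ depends only on the $j$th impression. We have $0\le L_{vj}\le1$, because $L_{vj}$ is at most the probability that the random walk from that impression visits $v$.

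For a function $H$ of the instance, let $H^{-j}$ be its value after the $j$th impression is deleted. Put $\Delta H=\sum_j(H-H^{-j})$.

Fix a node $v\ne t$. If $Q_v>0$, then $L_v\ge C_v$. Together with $Q_v^{-j}\le Q_v$ and $L_{vj}\le1$, this gives

$$C_vQ_v\le\sum_jL_{vj}Q_v\le\sum_jL_{vj}Q_v^{-j}+\Delta Q_v .$$

The variables $L_{vj}$ and $Q_v^{-j}$ are independent, and $\mathbb E[Q_v^{-j}]\le\mathbb E[Q_v]$. Taking expectations,

$$C_v\,\mathbb E[Q_v]\le\mathbb E[L_v]\,\mathbb E[Q_v]+\mathbb E[\Delta Q_v].$$

Since $C_v-\mathbb E[L_v]\ge\xi C_v\ge1/\xi$, we obtain $\mathbb E[Q_v]\le\xi\,\mathbb E[\Delta Q_v]$. This also holds at $t$, where $Q_t=0$.

In other words, the linear functional $\Lambda(H)=\mathbb E[H-\xi\Delta H]$ satisfies $\Lambda(Q_v)\le0$ at every node. Therefore $\Lambda(Z_v)\ge\sum_up_{uv}\Lambda(Z_u)$, and induction gives $\Lambda(Z_v)\ge\Lambda(L_v)$. Finally, $\Delta Z_t\ge0$ and $\Delta L_t=L_t$, so

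$$\mathbb E[Y_t]\ge\mathbb E[Z_t]\ge\Lambda(Z_t)\ge\Lambda(L_t)=(1-\xi)\,\mathbb E[L_t]=(1-\xi)^2\,Y_t(\mu).\qquad∎$$

**Proof of Theorem 3.** The expectation of a maximum flow for $I$ is a feasible flow for $\mu$, so $\mathrm{OPT}(\mu)\ge\mathbb E[\mathrm{OPT}(I)]$. By Lemmas 8 and 9, with probability at least $1-\delta$ over the samples,

$$\mathbb E[R(\hat\alpha,I)]\ge(1-\xi)^2(1-6\xi)\,\mathrm{OPT}(\mu)\ge(1-\epsilon)\,\mathbb E[\mathrm{OPT}(I)].$$

The second inequality of the theorem follows from $R\le\mathrm{OPT}$. ∎

## C Instance Robustness and Worst-Case Robustness

Call a node *full* if the flow through it equals its capacity. Call it *open* if it has a path to $t$ on which no node, including itself, is full. The sink is always open, every other open node has an open out-neighbor, and a node that closes never reopens.

> **Algorithm 3 (Online allocation).** When an impression arrives, repeat the following while it has unrouted flow and an open out-neighbor. Push flow from the impression, with each vertex $u$ splitting among its open out-neighbors $v$ in proportion to $x_{uv}$. End the push when the impression is completely routed or another node becomes full.

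All pushed flow reaches $t$ within the capacities. Each node fills at most once, so the loop terminates.

**Proof of Theorem 4.** Let $h$ be the final flow of Algorithm 3. From now on, "open" and "full" refer to the end of the run. An open node was open throughout. So every type $i$ with an open out-neighbor was routed completely, that is, $h_i=I_i$.

*Comparison with $R$.* We show by induction that $h_v\ge Y_v(I)$ for every open node $v$. Each in-neighbor $u$ of $v$ is a completely routed type, a full node or an open node. In all three cases $h_u\ge Y_u(I)$. Since $v$ was always open, $u$ sent at least an $x_{uv}$ fraction of its flow to $v$. Thus

$$h_v\ge\sum_ux_{uv}h_u\ge\sum_ux_{uv}Y_u(I)\ge Y_v(I).$$

Taking $v=t$ gives $h_t\ge R(\alpha,I)$.

*Worst case.* Let $K$ consist of the full nodes and the types with $h_i=I_i$. If a path from a type to $t$ contains no full node, then that type has an open out-neighbor. So every such path meets $K$. Any feasible flow sends at most $h_u$ through each $u\in K$. By (1),

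$$\mathrm{OPT}(I)\le\sum_{u\in K}h_u\le(d+1)h_t .$$

*Change of instance.* Take a maximum flow for $I$. Removing at most $(I_i-J_i)^+$ of the flow from each type $i$ makes it feasible for $J$. Hence $\mathrm{OPT}(J)\ge\mathrm{OPT}(I)-\|(I-J)^+\|_1$. Combining this with (4),

$$R(\alpha,I)\ge(1-\epsilon)\mathrm{OPT}(J)-\|(J-I)^+\|_1\ge(1-\epsilon)\mathrm{OPT}(I)-\|I-J\|_1 .\qquad∎$$

Theorems 2, 3 and 4 together prove Theorem 1.

## D The Routing Rule with Depth-Dependent Exponents

This appendix is not needed for Theorem 1. It shows that the proof also covers the exact routing rule used in [10] for general DAGs.

In that rule each vertex $u$ has a fixed depth $d_u$, with $1\le d_u\le d+1$ for $u\ne t$. Given weights $a$, vertex $u$ splits its flow in proportion to $a_v^{\rho^{d_v-d_u-1}}$, where $\rho=1/(2n)$. Substitute $a_v=\alpha_v^{\rho^{d+2-d_v}}$. The rule becomes

$$x_{uv}=\frac{\alpha_v^{\beta_u}}{\sum_{w\in N_u}\alpha_w^{\beta_u}},\qquad\beta_u=\rho^{\,d+1-d_u}\in[\rho^d,1].$$

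Only Lemma 7 used the form of (2). Everything else used only that the proportions on the arcs leaving a vertex are positive and sum to one.

For Lemma 7, take $\Phi=\sum_{uv}f_{uv}\beta_u^{-1}\ln(1/x_{uv})$, which is initially at most $\rho^{-d}F\ln n$. One iteration changes it by

$$\eta\sum_{v\in S}f_v+\sum_{u\ne t}f_u\,\beta_u^{-1}\ln\big(1-(1-e^{-\eta\beta_u})q_u\big).$$

Since $\beta^{-1}(1-e^{-\eta\beta})\ge\eta-\eta^2$ for $0<\beta\le1$, the bounds in (5) still apply.

Theorems 2, 3 and 4 therefore hold for this rule with $T=\lfloor\rho^{-d}\eta^{-2}\ln n\rfloor$ and the correspondingly larger grid. The factor $\rho^{-d}$ matches the cost of the layer-dependent step sizes in [10]. The number of samples becomes $O(nd\log\frac n\epsilon+\log\frac1\delta)$, which is still within the bound of [10].
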